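\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\Delta_{\mathrm{geom}}}
\newcommand{\rs}{r^{\mathrm{sgn}}}
\newcommand{\rg}{r^{\mathrm{grad}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]

\title{One Clock for Both Faces of Adam\\ in Separable Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
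We revisit full-batch, bias-corrected Adam with a small stability constant
$\eps>0$ on linearly separable data. Fan and Szepesv\'ari proved that the
classifier is almost max-norm-margin optimal when the updates turn
gradient-like, and that a prescribed Euclidean margin is attained on an
exponentially longer scale. We give a short, self-contained proof of their
theorems, with the same rates. Its core is a single estimate for the increment
of the smoothed margin, valid before, during, and after the transition. The
estimate shows that the smoothed margin measures the length of the trajectory,
and it telescopes to give both time scales. The argument treats binary and
multiclass classification together. It also covers every stepsize exponent
$a\in(0,1]$, where the original proof requires $a>1/3$.
\end{abstract}

\section{Introduction}

On separable data, the margin that Adam maximizes is decided by its stability
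constant $\eps$. It is the max-norm margin when $\eps=0$ \citep{zhang} and the
Euclidean margin when $\eps>0$ \citep{wang22}. \citet{fs} showed that a
trajectory with small positive $\eps$ exhibits one bias after the other. For
stepsizes $\eta_t=\eta_0(t+1)^{-a}$ with $1/3<a<1$, they obtained
\[
T_{\mathrm{update}}=\Theta\bigl((\log(1/\eps))^{1/(1-a)}\bigr),
\qquad
T_{\mathrm{Euclidean}}=\eps^{-\Theta(1)/(1-a)},
\]
together with analogous scales for $a=1$. At the first time the updates become
gradient-like, while the classifier is almost max-norm-margin optimal. At the
second, the Euclidean margin reaches a fixed target that no max-norm-optimal
classifier attains.

Their proof follows the loss through several regimes: entry into a low-loss
region, a sign-like phase ending at an auxiliary stopping time, a transition
window, and a gradient-like phase. Each regime has its own recursion. The proof
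also needs a long estimate of Adam's accumulated displacement, and a second set
of lemmas for the multiclass case.

Our contribution is a proof with one recursion. We follow the smoothed margin
$\phi_t$ of \citet{lyu} and \citet{ji} in place of the loss, and show that after
a number of steps independent of $\eps$,
\begin{equation}\label{eq:intro}
\phi_{t+1}-\phi_t\;\asymp\;\norm{w_{t+1}-w_t}_2\;\asymp\;
\frac{\eta_t}{1+\eps e^{\phi_t}}.
\end{equation}
Both time scales can be read from this relation. The cumulative stepsize grows
like $\phi_t+\eps e^{\phi_t}$, and the updates change character when
$\phi_t\approx\log(1/\eps)$. Since $\phi_t$ measures path length, turning the
classifier by a fixed angle after that point raises $\phi_t$ by a further
multiple of $\log(1/\eps)$. This makes $\eps e^{\phi_t}$ a power of $1/\eps$.
Max-norm optimality comes from keeping the leading constant in the lower bound of
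\eqref{eq:intro} and matching it with a bound on $\norm{w_t}_\infty$. We derive
the latter from a one-step identity between Adam's moving averages.

This recovers Theorems~2--5 and Corollary~6 of \citet{fs}, along with their
Propositions~3.1 and~3.2 and the multiclass versions, for all $a\in(0,1]$. No
result from that paper or from any other analysis of Adam is assumed.
Section~\ref{sec:related} identifies the ideas that we borrow.

\section{Problem setup and Preliminaries}

Each example $i\in[n]$ is represented by a finite nonempty set
$Z_i\subset\R^d$, and $Z:=\bigcup_iZ_i$. The loss and the gradient proxy
\citep{zhang,fst} are
\[
L:=\frac1n\sum_{i=1}^nf_i,\qquad
G:=\frac1n\sum_{i=1}^n(1-e^{-f_i}),\qquad\text{where}\quad
f_i(w):=\log\Bigl(1+\sum_{z\in Z_i}e^{-\ip zw}\Bigr).
\]
The choice $Z_i=\{y_ix_i\}$ gives binary logistic regression. The choice
$Z_i=\{(e_{y_i}-e_c)x_i^\top:c\ne y_i\}$ gives multiclass cross-entropy. In that
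case matrices are read as vectors, so $d$ counts all entries and
$\norm\cdot_\infty$, $\norm\cdot_1$, $\norm\cdot_2$ are the max, sum, and
Frobenius norms.

Put $g:=\nabla L$ and $R_1:=\max_{z\in Z}\norm z_1$. For $p\in\{2,\infty\}$, let
\[
\rho(w):=\min_{z\in Z}\ip zw,\qquad
\widehat\gamma_p(w):=\frac{\rho(w)}{\norm w_p},\qquad
\gamma_p:=\max_{\norm u_p\le1}\rho(u).
\]
We assume separability, that is, $\gamma_p>0$. A subscript $t$ denotes
evaluation at $w_t$. From an arbitrary fixed $w_0$, bias-corrected Adam
\citep{adam} computes, entrywise,
\[
m_t=\frac{\sum_{s=0}^t\beta_1^{t-s}g_s}{\sum_{s=0}^t\beta_1^{t-s}},\qquad
v_t=\frac{\sum_{s=0}^t\beta_2^{t-s}g_s^2}{\sum_{s=0}^t\beta_2^{t-s}},\qquad
D_t=\frac{m_t}{\sqrt{v_t}+\eps},\qquad
w_{t+1}=w_t-\eta_tD_t.
\]
Throughout, $0\le\beta_1\le\beta_2<1$, $\eps\in(0,1]$, and
$\eta_t=\eta_0(t+1)^{-a}$ with $\eta_0>0$ and $a\in(0,1]$. We write
\[
S_t:=\sum_{s<t}\eta_s,\qquad \lambda_t:=G_t/\eps,\qquad
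\ell_\eps:=\log(1/\eps),\qquad k:=1+\lfloor\ell_\eps\rfloor,
\]
and use $\Delta$ for forward differences, as in $\Delta w_t=w_{t+1}-w_t$.

Constants denoted by $C$ or implied by $O,\Theta,\lesssim,\asymp$ depend only on
the data and on $w_0,\beta_1,\beta_2,\eta_0,a$, unless a subscript lists more.
They never depend on $t$ or $\eps$. ``For small $\eps$'' means for all $\eps$
below a positive threshold, which may also depend on the parameters
$b,\delta,\zeta$ of Section~\ref{sec:main}.

Our potential is the \emph{smoothed margin}
\[
\phi(w):=-\log\bigl(e^{nL(w)}-1\bigr).
\]
We need one lemma about the loss and two about Adam. All statements of this
section are proved in App.~\ref{app:prelim}.

\begin{lemma}\label{lem:loss}
The following hold on $\R^d$.
\begin{itemize}
\item[(a)] $\gamma_\infty G\le\norm g_1\le R_1G$ and
$\gamma_2G\le\norm g_2\le R_1G$.
\item[(b)] If $\xi=2R_1\norm{w'-w}_\infty$, then
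$e^{-\xi}\le G(w')/G(w)\le e^\xi$ and
$\norm{g(w')-g(w)}_1\le R_1(e^\xi-1)G(w)$.
\item[(c)] $\nabla\phi=-\chi g/G$, where $\chi:=n(1+e^\phi)G$ lies in $[1,n]$.
\item[(d)] $\phi\le\rho$, and both $\nabla\phi$ and $\nabla^2\phi$ are bounded.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:radius}
For all $t\ge0$, we have $\norm{D_t}_\infty\le C$ and
$\norm{w_t}_\infty\le S_t+CS_k$.
\end{lemma}

\begin{lemma}\label{lem:track}
For all $t\ge0$, we have $(|g_t|+\eps)D_t=g_t+O(\eta_tG_t)$ in every coordinate.
\end{lemma}

In this form, the error in Lemma~\ref{lem:track} perturbs the progress of a step
by a \emph{relative} amount $O(\eta_t)$, whatever the size of $\lambda_t$. This
is why one estimate serves the whole trajectory.

\begin{proposition}\label{prop:clock}
There is a time $t_0$, independent of $\eps$, such that for all $t\ge s\ge t_0$,
\begin{gather}
\Delta\phi_t\asymp\norm{\Delta w_t}_2\asymp\eta_t\min\{1,\lambda_t\},
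\qquad G_t\asymp e^{-\phi_t},\label{eq:step}\\
S_t-S_s\asymp\phi_t-\phi_s+\eps\,(e^{\phi_t}-e^{\phi_s}),\label{eq:clock}\\
\gamma_\infty S_t\le\phi_t+C\Bigl(1+\eps e^{\phi_t}+\sum_{r<t}\eta_r^2\Bigr).
\label{eq:sharp}
\end{gather}
In particular, from $t_0$ on, $\phi_t$ increases to infinity with bounded
increments, and $L_t,G_t\to0$.
\end{proposition}

\section{Main Results}\label{sec:main}

Fix $b,\delta\in(0,1)$. Following \citet{fs}, let $T_1^-$, $T_1$, and $T_1^+$ be
the first times at which $\lambda_t$ is at most $\ell_\eps^b$, $\delta$, and
$\ell_\eps^{-b}$, respectively. On any fixed initial time interval,
Lemma~\ref{lem:radius} keeps $w_t$ bounded, and hence $G_t$ bounded below,
uniformly in $\eps$. The three times therefore tend to infinity as
$\eps\downarrow0$. For small $\eps$ they exceed $t_0$, and they are unchanged if
the search starts at a fixed burn-in time $T_*$, as it does in that paper.

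By Lemmas~\ref{lem:loss}(b) and~\ref{lem:radius}, one step changes $\lambda_t$
by a bounded factor. So $\lambda_t$ is comparable to its threshold at each of
the three times, and $G_t\asymp e^{-\phi_t}$ gives
\begin{equation}\label{eq:levels}
\phi_{T_1}=\ell_\eps+\log(1/\delta)+O(1),\qquad
\phi_{T_1^\pm}=\ell_\eps\pm b\log\ell_\eps+O(1).
\end{equation}
As $\phi_t$ is increasing, $T_1^-<T_1<T_1^+$ for small $\eps$. We locate an
iterate relative to the transition by
\[
h_t:=\phi_t-\phi_{T_1}.
\]

The first result says that the update passes from sign-like to gradient-like
between $T_1^-$ and $T_1^+$. It is stated through the residuals
\[
\rs_t:=\frac{\norm{g_t\odot(D_t-\sign g_t)}_1}{\norm{g_t}_1},\qquad
\rg_t:=\frac{\norm{\eps D_t-g_t}_2}{\norm{g_t}_2}.
\]

\begin{theorem}[cf.\ \citealp{fs}, Theorem~2]\label{thm:res}
Let $\bar\eta_\eps:=\ell_\eps^{-a/(1-a)}$ if $a<1$, and
$\bar\eta_\eps:=\eps^{1/(2\gamma_\infty\eta_0)}$ if $a=1$. For small $\eps$,
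\[
\max\{\rs_{T_1^-},\rg_{T_1^+}\}=O(\ell_\eps^{-b}+\bar\eta_\eps),\qquad
\rg_{T_1}\le\frac{R_1\delta}{1+R_1\delta}+O(\bar\eta_\eps).
\]
Moreover, $\max\{\rg_t,1-\rs_t\}\le
\frac{2R_1\delta}{1+2R_1\delta}+O(\bar\eta_\eps)$ for all $t\ge T_1$.
\end{theorem}

The proof is in App.~\ref{app:res}. For $a=1$ the original form follows, because
$\bar\eta_\eps=O(\ell_\eps^{-b})$ and $\gamma_\infty$ is at most the constant
$K_0=R_1\sqrt{(1-\beta_1)/(1-\beta_2)}$ used there.

To describe the classifier, define
\[
\cM_\infty:=\{u:\norm u_\infty\le1,\ \rho(u)=\gamma_\infty\},\qquad
\gamma_{2|\infty}:=\max_{u\in\cM_\infty}\widehat\gamma_2(u),\qquad
\gap:=\gamma_2-\gamma_{2|\infty}.
\]
Let $r_\eps:=\ell_\eps^{-a}$ if $a<1$, and $r_\eps:=(\log\ell_\eps)/\ell_\eps$
if $a=1$. In both cases $S_k\asymp\ell_\eps r_\eps\gtrsim\log\ell_\eps$ for
small $\eps$, so $S_k$ absorbs any term $O_\delta(1)$.

\begin{theorem}[cf.\ \citealp{fs}, Theorems~3 and~4]\label{thm:margin}
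For small $\eps$ and $T\in\{T_1^-,T_1,T_1^+\}$,
\[
\gamma_\infty-\widehat\gamma_\infty(w_T)\le O(r_\eps),\qquad
\gamma_2-\widehat\gamma_2(w_T)\ge\gap-O(r_\eps).
\]
Both bounds hold at every $T\ge T_1^-$ with $r_\eps+|h_T|/\ell_\eps$ in place of
$r_\eps$. Furthermore, $\norm{w_{T_1}}_2\asymp\ell_\eps$ and
\[
S_{T_1}=\frac{\ell_\eps}{\gamma_\infty}\bigl(1+O(r_\eps)\bigr),\qquad
S_{T_1}-S_{T_1^-}=\Theta(b\log\ell_\eps),\qquad
S_{T_1^+}-S_{T_1}=\Theta(\ell_\eps^b).
\]
\end{theorem}

The following three steps are the complete proof.

\paragraph{1. The time and the norm at the transition}
Substituting \eqref{eq:levels} into \eqref{eq:clock} gives the two stated
differences, and also $S_{T_1}\lesssim\ell_\eps\le k$. Since the stepsizes
decrease, $k\eta_k\le S_k$ and
\[
\sum_{t<T_1}\eta_t^2\le\eta_0S_k+\eta_kS_{T_1}\lesssim S_k.
\]
Now \eqref{eq:levels}, Lemma~\ref{lem:loss}(d), Lemma~\ref{lem:radius}, and
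\eqref{eq:sharp} give the chain
\begin{equation}\label{eq:chain}
\ell_\eps-O(1)\le\phi_{T_1}\le\rho(w_{T_1})
\le\gamma_\infty\norm{w_{T_1}}_\infty
\le\gamma_\infty S_{T_1}+O(S_k)\le\ell_\eps+O(S_k).
\end{equation}
Every member of the chain is therefore $\ell_\eps(1+O(r_\eps))$. This proves the
claims about $S_{T_1}$ and $\norm{w_{T_1}}_2$.

\paragraph{2. The max-norm margin}
The function $w\mapsto\gamma_\infty\norm w_\infty-\rho(w)$ is Lipschitz, and it
is $O(\ell_\eps r_\eps)$ at $w_{T_1}$ by \eqref{eq:chain}. For $T\ge T_1^-$,
summing \eqref{eq:step} gives $\norm{w_T-w_{T_1}}_2\lesssim|h_T|$. Also
$\gamma_\infty\norm{w_T}_\infty\ge\rho(w_T)\ge\phi_T\ge\ell_\eps/2$. Hence
\[
\gamma_\infty-\widehat\gamma_\infty(w_T)
=\frac{\gamma_\infty\norm{w_T}_\infty-\rho(w_T)}{\norm{w_T}_\infty}
\lesssim r_\eps+\frac{|h_T|}{\ell_\eps}.
\]
At the three stopping times, \eqref{eq:levels} gives
$|h_T|\lesssim\log\ell_\eps\lesssim\ell_\eps r_\eps$.

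\paragraph{3. The Euclidean gap}
Consider the polytope of pairs $(u,\alpha)$ with $\norm u_\infty\le1$ and
$0\le\alpha\le\rho(u)$. At each of its finitely many vertices, either
$\alpha<\gamma_\infty$ or $u\in\cM_\infty$. For $C$ large enough, the function
$\dist_2(u,\cM_\infty)-C(\gamma_\infty-\alpha)$ is thus nonpositive at all
vertices. It is convex because $\cM_\infty$ is convex, so it is nonpositive on
the whole polytope.

Take $u=w_T/\norm{w_T}_\infty$ and
$\alpha=\rho(u)=\widehat\gamma_\infty(w_T)$, and let $u'$ be the point of
$\cM_\infty$ nearest to $u$. Then
\[
\rho(u)\le\rho(u')\le\gamma_{2|\infty}\norm{u'}_2
\le\gamma_{2|\infty}\norm u_2+C(\gamma_\infty-\alpha).
\]
Dividing by $\norm u_2\ge1$ gives
$\widehat\gamma_2(w_T)\le\gamma_{2|\infty}
+C(\gamma_\infty-\widehat\gamma_\infty(w_T))$, and Step~2 finishes the proof.
\qed

\paragraph{Euclidean Optimality}
For $t\ge T_1$, define the effective stepsize and the two accumulated stepsizes
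\[
\theta_t:=\frac{\eta_t\norm{g_t}_2}{\eps},\qquad
H_t:=\sum_{s=T_1}^{t-1}\theta_s,\qquad V_t:=S_t-S_{T_1}.
\]
The next statement specializes Proposition~\ref{prop:clock} to these times; see
App.~\ref{app:post}. Together with Theorem~\ref{thm:margin}, it contains
Propositions~3.1 and~3.2 of \citet{fs}.

\begin{proposition}\label{prop:post}
For small $\eps$ and all $t\ge T_1$,
\[
H_t\asymp h_t\asymp\log(1+\delta V_t),\qquad
L_t\asymp G_t\asymp\frac{\delta\eps}{1+\delta V_t},\qquad
\sum_{s\ge T_1}\theta_s(\rg_s+\eta_s)\le C.
\]
\end{proposition}

Let $\tau_\zeta$ be the first time $t\ge T_1$ with
$\gamma_2-\widehat\gamma_2(w_t)\le\zeta$.

\begin{theorem}[cf.\ \citealp{fs}, Theorem~5]\label{thm:euc}
The following hold for small $\eps$.
\begin{itemize}
\item[(i)] For all $t\ge T_1$, we have
$\displaystyle\gamma_2-\widehat\gamma_2(w_t)
\lesssim\frac{\ell_\eps}{\ell_\eps+H_t}
\lesssim\frac{1+\norm{w_{T_1}}_2}{1+H_t}$.
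\item[(ii)] If $0<\zeta<\gap$, then
$(\gap-\zeta)\ell_\eps\lesssim H_{\tau_\zeta}\lesssim\ell_\eps/\zeta$. Hence
$H_{\tau_\zeta}\asymp_\zeta\norm{w_{T_1}}_2$ and
$V_{\tau_\zeta}=\eps^{-\Theta_\zeta(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) With $u_t:=g_t/\norm{g_t}_2$, we can write $\Delta w_t=-\theta_t(u_t+e_t)$,
where $\norm{e_t}_2=\rg_t$. By Lemma~\ref{lem:loss}(a,c), $-\nabla\phi(w_t)$ is
$u_t$ times a number in $[\gamma_2,nR_1]$. By \eqref{eq:step} and
$\theta_t\asymp\eta_t\lambda_t$, we have
$\norm{\Delta w_t}_2^2\lesssim\eta_t\theta_t$. Taylor's formula and the triangle
inequality therefore give
\[
\Delta\phi_t\ge\gamma_2\theta_t-C\theta_t(\rg_t+\eta_t),\qquad
\norm{\Delta w_t}_2\le\theta_t+\theta_t\rg_t.
\]
The errors have bounded sum by Proposition~\ref{prop:post}, so
$\gamma_2\norm{w_t-w_{T_1}}_2\le h_t+C$. Since $\rho(w_t)\ge\phi_t\ge h_t$,
\[
\gamma_2\norm{w_t}_2-\rho(w_t)\le\gamma_2\norm{w_{T_1}}_2+C\lesssim\ell_\eps.
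\]
Divide by $\norm{w_t}_2\ge\phi_t/\gamma_2\asymp\ell_\eps+H_t$, and recall that
$\norm{w_{T_1}}_2\asymp\ell_\eps$.

(ii) The sequence $H_t$ starts at zero, tends to infinity, and has bounded
increments. By (i), $H_t\lesssim\ell_\eps/\zeta$ whenever
$T_1\le t<\tau_\zeta$. So $\tau_\zeta$ is finite and the upper bound holds.
Theorem~\ref{thm:margin} at $T=\tau_\zeta$ gives
$\zeta\ge\gap-C(r_\eps+H_{\tau_\zeta}/\ell_\eps)$, which yields the lower bound
once $Cr_\eps\le(\gap-\zeta)/2$. Finally,
$\log(1+\delta V_{\tau_\zeta})\asymp H_{\tau_\zeta}\asymp_\zeta\ell_\eps$.
\end{proof}

\begin{corollary}[cf.\ \citealp{fs}, Corollary~6]\label{cor:iter}
Let $0<\zeta<\gap$. As $\eps\downarrow0$,
\begin{align*}
T_1&=\Theta\bigl(\ell_\eps^{1/(1-a)}\bigr),&
\tau_\zeta&=\eps^{-\Theta_\zeta(1)/(1-a)}&&\text{if }0<a<1,\\
T_1&=\eps^{-1/(\eta_0\gamma_\infty)+o(1)},&
\tau_\zeta&=\exp\bigl(\eps^{-\Theta_\zeta(1)}\bigr)&&\text{if }a=1.
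\end{align*}
\end{corollary}

\begin{proof}
We have $S_{T_1}\sim\ell_\eps/\gamma_\infty$ and
$S_{\tau_\zeta}=S_{T_1}+V_{\tau_\zeta}=\eps^{-\Theta_\zeta(1)}$. Invert
$S_t=\eta_0t^{1-a}/(1-a)+O(1)$ if $a<1$, and $S_t=\eta_0\log t+O(1)$ if $a=1$.
\end{proof}

\section{Related Work}\label{sec:related}

The Euclidean-margin bias of gradient descent on separable data was established
by \citet{soudry}. The smoothed margin $\phi$ was used for gradient descent by
\citet{lyu} and \citet{ji}. In the binary case, the smoothness of $\phi$ and the
bound $\chi\ge1$ appear in \citet{ji}, who also obtain margin rates by comparing
the growth of $\phi$ with path length.

For Adam, the two limiting biases are due to \citet{wang22} and \citet{zhang}.
The latter paper controls the moment errors through the proxy $G$, whose
multiclass form is from \citet{fst}. \citet{xie} bounded Adam's average update
with leading coefficient one, up to logarithmic ratios of second moments, and
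logarithmic telescoping also appears in \citet{defossez}.
Lemma~\ref{lem:radius} is a bound of this kind. Our proof adds a third moving
average, which reduces it to a one-step inequality. Other work treats per-sample
Adam \citep{baek} and homogeneous networks \citep{gva,gvb}. \citet{wang26}
analyze memoryless smoothed-sign descent with a decaying stability constant, and
report numerical evidence for a transition at
$S_t\sim\ell_\eps/\gamma_\infty$ when $\eps$ is fixed.

The closest work is \citet{fs}, which contains the only earlier proof known to
us of the results in Section~\ref{sec:main}. Besides the statements, we keep
several of its devices:
\begin{itemize}
\item the $O(\eta_tG_t)$ tracking estimate, with the reverse triangle inequality
for $\sqrt{v_t}$;
\item the Cauchy--Schwarz bound and the residual computation for the soft-sign
map;
\item adding $\eps^2$ to $g_t^2$, and cutting the displacement sum near time
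$\ell_\eps$;
\item the normalized-gradient form of the late updates, the Lipschitz transfer
of margins, and the deduction of Theorem~\ref{thm:euc}(ii);
\item passing between the two margins by the error bound of \citet{hoffman}, a
special case of which is reproved in Step~3.
\end{itemize}
The main new step is Proposition~\ref{prop:clock}. It replaces the low-loss
argument, the auxiliary stopping time, the separate recursions, and the
induction that keeps the trajectory gradient-like. The condition $a>1/3$ entered
the low-loss argument through $\sum_t\eta_t^3<\infty$, and disappears with it.

\section{Conclusion}

The smoothed margin is, up to constants, an arclength parameter for Adam's
trajectory, and the cumulative stepsize needed to raise it to $\phi$ grows like
$\phi+\eps e^\phi$. The two terms account for the two time scales found by
\citet{fs}. We have not tracked how the constants depend on the data. The exact
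exponent of $\tau_\zeta$ and the case $\beta_1>\beta_2$, both raised in that
paper, are not addressed here.

\begin{thebibliography}{99}

\bibitem[Baek et~al.(2026)]{baek}
B.~Baek, M.~Song, and C.~Yun.
Implicit bias of per-sample Adam on separable data: Departure from the
full-batch regime. In \emph{ICLR}, 2026. arXiv:2510.26303.

\bibitem[D\'efossez et~al.(2020)]{defossez}
A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier.
A simple convergence proof of Adam and Adagrad. arXiv:2003.02395, 2020.

\bibitem[Fan et~al.(2025)]{fst}
C.~Fan, M.~Schmidt, and C.~Thrampoulidis.
Implicit bias of spectral descent and Muon on multiclass separable data.
arXiv:2502.04664, 2025.

\bibitem[Fan and Szepesv\'ari(2026)]{fs}
C.~Fan and C.~Szepesv\'ari.
On the two faces of Adam in separable linear classification.
arXiv:2609.33904, 2026.

\bibitem[Gronich and Vardi(2026a)]{gva}
E.~Gronich and G.~Vardi.
The implicit bias of Adam and Muon on smooth homogeneous neural networks.
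arXiv:2602.16340, 2026.

\bibitem[Gronich and Vardi(2026b)]{gvb}
E.~Gronich and G.~Vardi.
Watch your step: Adam's margin maximization bias depends on the learning rate
schedule. arXiv:2611.01929, 2026.

\bibitem[Hoffman(1952)]{hoffman}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{J. Res. Natl. Bur. Stand.}, 49(4):263--265, 1952.

\bibitem[Ji and Telgarsky(2021)]{ji}
Z.~Ji and M.~Telgarsky.
Characterizing the implicit bias via a primal-dual analysis.
In \emph{ALT}, 2021. arXiv:1906.04540.

\bibitem[Kingma and Ba(2015)]{adam}
D.~P. Kingma and J.~Ba.
Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.

\bibitem[Lyu and Li(2020)]{lyu}
K.~Lyu and J.~Li.
Gradient descent maximizes the margin of homogeneous neural networks.
In \emph{ICLR}, 2020. arXiv:1906.05890.

\bibitem[Soudry et~al.(2018)]{soudry}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro.
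The implicit bias of gradient descent on separable data.
\emph{JMLR}, 19(70):1--57, 2018.

\bibitem[Wang et~al.(2022)]{wang22}
B.~Wang, Q.~Meng, H.~Zhang, R.~Sun, W.~Chen, Z.-M. Ma, and T.-Y. Liu.
Does momentum change the implicit regularization on separable data?
In \emph{NeurIPS}, 2022.

\bibitem[Wang et~al.(2026)]{wang26}
X.~Wang, C.~Cao, Y.~Song, R.~Bi, and P.~Yu.
Stability annealing selects the implicit bias of smoothed sign descent: A
rate-indexed barrier path on separable data. arXiv:2607.06013, 2026.

\bibitem[Xie and Li(2024)]{xie}
S.~Xie and Z.~Li.
Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization.
In \emph{ICML}, 2024. arXiv:2404.04454.

\bibitem[Zhang et~al.(2024)]{zhang}
C.~Zhang, D.~Zou, and Y.~Cao.
The implicit bias of Adam on separable data.
In \emph{NeurIPS}, 2024. arXiv:2406.10650.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

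\subsection{The loss and the smoothed margin}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
For $z\in Z_i$, put $p_{iz}(w):=\frac1ne^{-\ip zw-f_i(w)}$. Then
$G=\sum_{i,z}p_{iz}$ and $-g=\sum_{i,z}p_{iz}z$.

(a) The vector $-g/G$ is a convex combination of points of $Z$. Its $\ell_1$
norm is thus at most $R_1$, and its inner product with a maximizer in the
definition of $\gamma_p$ is at least $\gamma_p$. Apply H\"older's inequality.

(b) Each $\log p_{iz}$ is $2R_1$-Lipschitz for $\norm\cdot_\infty$, so
$e^{-\xi}\le p_{iz}(w')/p_{iz}(w)\le e^\xi$. Sum over $i$ and $z$.

(c) Differentiating $e^{-\phi}=e^{nL}-1$ gives $\nabla\phi=-n(1+e^\phi)g$.
Moreover, $1/(1+e^\phi)=1-\prod_ie^{-f_i}$ is the probability of a union of $n$
independent events with probabilities $1-e^{-f_i}$. It lies between their mean
$G$ and their sum $nG$.

(d) The gradient is bounded by (a) and (c). Expanding the product gives
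\[
e^{-\phi(w)}=\prod_{i=1}^n\Bigl(1+\sum_{z\in Z_i}e^{-\ip zw}\Bigr)-1
=\sum_{\bar z\in\mathcal Z}e^{-\ip{\bar z}w},
\]
where $\mathcal Z$ is a fixed finite list of vectors that includes every
$z\in Z$. Hence $\phi\le\rho$. Also $-\nabla^2\phi$ is the covariance matrix of
a distribution on $\mathcal Z$, so it is bounded.
\end{proof}

\subsection{Adam's moving averages}

In both proofs we fix a coordinate and omit it from the notation.

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Let $\kappa:=(1-\beta_1)/(1-\beta_2)\ge1$. Starting from $A_{-1}=B_{-1}=P_0=0$,
define
\begin{gather*}
A_t=\beta_1A_{t-1}+(1-\beta_1)(g_t^2+\eps^2),\qquad
B_t=\beta_2B_{t-1}+(1-\beta_2)(g_t^2+\eps^2),\\
P_{t+1}=\beta_1P_t+(1-\beta_1)B_t.
\end{gather*}
Then $\kappa B_t-A_t=(\kappa-1)P_t$. Indeed, both sides vanish at $t=0$, and
they obey the same recursion:
\[
\kappa B_{t+1}-A_{t+1}=\kappa\beta_2B_t-\beta_1A_t
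=\beta_1(\kappa B_t-A_t)+(\kappa-1)(1-\beta_1)B_t.
\]
Jensen's inequality gives $m_t^2\le A_t/(1-\beta_1^{t+1})$, while
$v_t+\eps^2=B_t/(1-\beta_2^{t+1})$. Since $\beta_1\le\beta_2$,
\[
D_t^2\le A_t/B_t=1+(\kappa-1)(1-P_t/B_t)\le\kappa.
\]
This is the first claim. For $t\ge1$, concavity of the logarithm gives
\[
\Delta\log P_t\ge(1-\beta_1)\log(B_t/P_t)\ge(1-\beta_1)(1-P_t/B_t),
\]
and therefore
\begin{equation}\label{eq:onestep}
|D_t|\le\frac{1+D_t^2}2\le1+\frac{\kappa-1}{2(1-\beta_1)}\,\Delta\log P_t.
\end{equation}
For $s\ge1$ we have $(1-\beta_1)(1-\beta_2)\eps^2\le P_s\le R_1^2+1$, so
$Q_s:=\log(P_s/P_k)\le Ck$. For $t>k$, summation by parts yields
\[
\sum_{s=k}^{t-1}\eta_s\,\Delta\log P_s
=\eta_{t-1}Q_t+\sum_{s=k+1}^{t-1}(\eta_{s-1}-\eta_s)Q_s
\le Ck\eta_k\le CS_k.
\]
By \eqref{eq:onestep}, the steps $k\le s<t$ move the coordinate by at most
$S_t+CS_k$. The steps $s<k$ move it by at most $\sqrt\kappa\,S_k$, and
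$\norm{w_0}_\infty\lesssim\eta_0\le S_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
We have $m_{t+1}=\beta_1'm_t+(1-\beta_1')g_{t+1}$ and
$v_{t+1}=\beta_2'v_t+(1-\beta_2')g_{t+1}^2$, where
$\beta_j':=\beta_j(1-\beta_j^{t+1})/(1-\beta_j^{t+2})\in[0,\beta_j]$. Hence
\[
|m_{t+1}-g_{t+1}|\le\beta_1|m_t-g_{t+1}|,\qquad
\bigl|\sqrt{v_{t+1}}-|g_{t+1}|\bigr|
\le\sqrt{\beta_2}\,\bigl|\sqrt{v_t}-|g_{t+1}|\bigr|.
\]
The second bound is the reverse triangle inequality for the vectors
$(\sqrt{v_t},|g_{t+1}|)$ and $(|g_{t+1}|,|g_{t+1}|)$, in the Euclidean seminorm
with weights $(\beta_2',1-\beta_2')$.

Let $E_t:=|m_t-g_t|+\bigl|\sqrt{v_t}-|g_t|\bigr|$, so that $E_0=0$.
Lemmas~\ref{lem:loss}(b) and~\ref{lem:radius} give
$|\Delta g_t|\le C\eta_tG_t$ and $G_t\le e^{C\eta_t}G_{t+1}$. As
$\beta_1\le\sqrt{\beta_2}$, we obtain
\[
\frac{E_{t+1}}{\eta_{t+1}G_{t+1}}
\le q_t\Bigl(\frac{E_t}{\eta_tG_t}+C\Bigr),\qquad
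q_t:=\sqrt{\beta_2}\,e^{C\eta_t}\frac{\eta_t}{\eta_{t+1}}.
\]
The factors $q_t$ do not depend on $\eps$ and converge to $\sqrt{\beta_2}<1$, so
$E_t\lesssim\eta_tG_t$. Finally,
\[
(|g_t|+\eps)D_t-g_t=(m_t-g_t)+(|g_t|-\sqrt{v_t})D_t=O(E_t).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clock}}

\begin{proof}
Put $\mu_t:=\bigl(1+d/(\gamma_\infty\lambda_t)\bigr)^{-1}
\asymp\min\{1,\lambda_t\}$, and let $\sigma_t:=g_t/(|g_t|+\eps)$ entrywise. By
Lemmas~\ref{lem:loss}(a), \ref{lem:radius}, and~\ref{lem:track}, both $D_t$ and
$\sigma_t$ are $O(1)$ and $O(\lambda_t)$, hence $O(\mu_t)$. Take the inner
product of the identity in Lemma~\ref{lem:track} with $\sigma_t$. This gives
$\ip{g_t}{D_t}=\ip{g_t}{\sigma_t}+O(\eta_tG_t\mu_t)$. By Cauchy--Schwarz and
$\norm{g_t}_1\ge\gamma_\infty G_t$,
\[
\ip{g_t}{\sigma_t}\ge\frac{\norm{g_t}_1^2}{\norm{g_t}_1+d\eps}
\ge\gamma_\infty G_t\mu_t.
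\]
Taylor's formula and Lemma~\ref{lem:loss}(c,d) now show that for every $t\ge0$,
\begin{equation}\label{eq:key}
\Delta\phi_t=\chi_t\eta_t\frac{\ip{g_t}{D_t}}{G_t}+O(\eta_t^2\mu_t^2)
\ge\eta_t\mu_t(\gamma_\infty-C\eta_t).
\end{equation}
Choose $t_0$ with $C\eta_{t_0}\le\gamma_\infty/2$, and let $t\ge t_0$. Since
$\phi$ is Lipschitz,
\[
\eta_t\mu_t\lesssim\Delta\phi_t\lesssim\norm{\Delta w_t}_2\lesssim\eta_t\mu_t.
\]
In particular $0<\Delta\phi_t\le C$. Also $\phi_t\ge\phi_{t_0}\ge-C$, because
$w_{t_0}$ is bounded uniformly in $\eps$. Lemma~\ref{lem:loss}(c) then gives
$G_t\asymp1/(1+e^{\phi_t})\asymp e^{-\phi_t}$, which completes \eqref{eq:step}.

It follows that $1/\mu_t=1+\Theta(\eps e^{\phi_t})$. Bounded increments give
$e^{\phi_t}\Delta\phi_t\asymp e^{\phi_{t+1}}-e^{\phi_t}$, so
\[
\Delta\phi_t/\mu_t
=\Delta\phi_t+\Theta\bigl(\eps\,(e^{\phi_{t+1}}-e^{\phi_t})\bigr).
\]
The left side is comparable to $\eta_t$, and by \eqref{eq:key} it is at least
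$\gamma_\infty\eta_t-C\eta_t^2$. Summing these two facts gives \eqref{eq:clock}
and \eqref{eq:sharp}. Since $S_t\to\infty$, \eqref{eq:clock} forces
$\phi_t\to\infty$, and hence $L_t,G_t\to0$.
\end{proof}

\section{Sign and Gradient Residuals}\label{app:res}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Lemma~\ref{lem:track} says that $(|g_t|+\eps)(D_t-\sigma_t)=O(\eta_tG_t)$.
Replacing $D_t$ by $\sigma_t$ thus changes either residual by $O(\eta_t)$. In
each coordinate,
\[
|g_t|\,|\sigma_t-\sign g_t|=\frac{\eps|g_t|}{|g_t|+\eps},\qquad
|\eps\sigma_t-g_t|=\frac{|g_t|^2}{|g_t|+\eps},\qquad
|g_t|\le R_1\lambda_t\eps.
\]
Together with $\norm{g_t}_1\ge\gamma_\infty\lambda_t\eps$, these give
\begin{equation}\label{eq:res}
\rs_t\le\frac d{\gamma_\infty\lambda_t}+C\eta_t,\qquad
\max\{\rg_t,1-\rs_t\}\le\frac{R_1\lambda_t}{1+R_1\lambda_t}+C\eta_t.
\end{equation}
By Lemmas~\ref{lem:loss}(d) and~\ref{lem:radius},
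$\phi_t\le\gamma_\infty S_t+CS_k$. For small $\eps$, \eqref{eq:levels} therefore
gives $S_{T_1^-}\ge\ell_\eps/(2\gamma_\infty)$. As $S_t\lesssim t^{1-a}$ for
$a<1$ and $S_t\le\eta_0(1+\log t)$ for $a=1$, we get
$\eta_t\lesssim\bar\eta_\eps$ for all $t\ge T_1^-$. The displayed claims follow
from \eqref{eq:res} with $\lambda_{T_1^-}\asymp\ell_\eps^b$,
$\lambda_{T_1}\le\delta$, and $\lambda_{T_1^+}\le\ell_\eps^{-b}$.

For the last claim, note that $\phi\ge0$ implies $f_i\le\log2$ for all $i$, and
hence $G\le L\le2G$. Since $L$ is a decreasing function of $\phi$, every
$t\ge T_1$ satisfies $G_t\le L_t\le L_{T_1}\le2\delta\eps$. Apply \eqref{eq:res}
with $\lambda_t\le2\delta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:post}}\label{app:post}

\begin{proof}
Let $t\ge T_1$. By \eqref{eq:step} and \eqref{eq:levels},
$\lambda_t\asymp\delta e^{-h_t}\le1$. Hence
$\theta_t\asymp\eta_t\lambda_t\asymp\Delta h_t$, and $H_t\asymp h_t$. By
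\eqref{eq:clock},
\[
V_t\asymp h_t+(e^{h_t}-1)/\delta\asymp(e^{h_t}-1)/\delta.
\]
Thus $h_t\asymp\log(1+\delta V_t)$ and $e^{h_t}\asymp1+\delta V_t$. Since
$L_t=\frac1n\log(1+e^{-\phi_t})\asymp e^{-\phi_t}\asymp G_t$, the first two
claims follow.

Next, $e^{h_t}\lesssim1+V_t\lesssim t+1$, so $\eta_t\lesssim e^{-ah_t}$. By
\eqref{eq:res}, $\rg_t+\eta_t\lesssim\lambda_t+\eta_t\lesssim e^{-ah_t}$. The
increments of $h_t$ are bounded, and therefore
\[
\sum_{t\ge T_1}\theta_t(\rg_t+\eta_t)
\lesssim\sum_{t\ge T_1}e^{-ah_t}\Delta h_t
\lesssim\int_0^\infty e^{-ah}\,dh=\frac1a.\qedhere
\]
\end{proof}

\end{document}
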